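# Conformal prediction and scenario optimization without exchangeability: sharp violation bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** O'Sullivan, Romao and Margellos used conformal prediction to show that a fully supported convex scenario program with $d$ variables and $m$ i.i.d. samples has expected violation probability at most $d/(m+1)$. Later work removed full support and allowed discarding, but kept exchangeability. We remove it. For decisions determined by at most $h$ samples, the worst-case violation probability is asymptotically $2h/m$ for independent samples with different laws, $(q+1)h/m$ for Latin hypercube samples in dimension $q$, and $(\tau+1)h/m$ for the next step of a stationary $\tau$-dependent process. Linear programs attain all three constants. In the first two settings we also prove calibration conditional bounds with asymptotically exact exponential moments. Finally, we show that the original bound characterizes i.i.d. sampling.

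## I. Introduction

Scenarios for data-driven design are often not i.i.d. They may come from different operating conditions, from a stratified simulation, or from a single trajectory. The standard certificates of conformal prediction [2] and of the scenario approach [3]–[6] do not cover these situations.

The two theories were connected in [1], whose Theorem 4 derives the bound $d/(m+1)$ from the validity of a conformal predictor. The bound itself goes back to [3], and in combinatorial form to [7]. Calafiore extended the conformal argument to stable discarding rules without full support [8], and determined exact tail laws and worst-case tails [9], [10]. All these results use exchangeable samples.

Conformal prediction has been studied without exchangeability under general perturbations [11], for grouped data [12], and for time series [13], [14]. For a scalar threshold, [12] and [13] lose only a small additive term, because deleting a few scores moves a quantile by a few ranks. The solution of a program in several variables has no such ordering. On the scenario side, [15] treats independent samples under a bound on the drift of their laws.

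Our contributions are as follows.

1. **Expected violation.** We extend [1, Theorem 4] to arbitrary joint laws (Theorem 2), and obtain explicit bounds for three sampling models (Theorem 3).
2. **Calibration conditional bounds.** We prove tail bounds for independent samples with arbitrary laws and arbitrary discarding (Theorem 4), and for Latin hypercubes (Theorem 5).
3. **Tightness and a converse.** Linear programs attain the leading constants (Theorem 6). A design with distinct samples satisfies the bound $d/(m+1)$ for all $d\le m$ only if it is i.i.d. up to ordering (Theorem 7).

The losses can be large. Latin hypercube sampling increases the variance of a sample mean by at most a factor $m/(m-1)$ [16]. Yet for $q=50$, $d=11$ and $m=1000$ we construct a linear program whose violation probability always exceeds $39\%$. With i.i.d. samples its expectation is below $1.1\%$.

Section II gives the background. Sections III and IV contain the upper bounds, Section V the lower bounds and the converse, and Section VI concludes.

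### Notation

We write $[n]=\{1,\dots,n\}$. Samples lie in a standard Borel space $\Omega$. For a list $S=(\omega_1,\dots,\omega_n)$, the sublists with indices in and outside $I$ are $S_I$ and $S_{-I}$. All events defined through a decision rule are assumed measurable.

## II. Background and preliminary results

### A. Conformal prediction

A *decision rule* assigns a decision $x(S)$ to every finite list, regardless of its order. A sample $\omega$ *violates* $x$ if $g(x,\omega)>0$, for a given function $g$. The associated set predictor is $\{\omega:g(x(S),\omega)\le0\}$. For a random list $S$ of length $m$ and a test sample $\omega$, its error probability is

$$\mathrm{err}=\mathbb P\{g(x(S),\omega)>0\}.$$

If $\omega\sim P$ is independent of $S$, then $\mathrm{err}=\mathbb E V$, where $V=P\{\omega:g(x(S),\omega)>0\}$.

In vanilla conformal prediction the samples are real scores and $g(x,\omega)=\omega-x$. The decision is the $(r+1)$-th largest score, or $-\infty$ if there are at most $r$ scores.

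### B. Scenario approach

A convex scenario program has the form

$$\min_{x\in\mathcal X}\ c^\top x\quad\text{subject to}\quad g(x,\omega_i)\le0\ \text{ for all } i, \tag{1}$$

where $\mathcal X\subseteq\mathbb R^d$ is closed and convex, and $g(\cdot,\omega):\mathbb R^d\to\mathbb R$ is convex. We assume that a unique solution $x(S)$ exists for all lists under consideration and their sublists. The program is *linear* if $\mathcal X$ is a polytope and each $g(\cdot,\omega)$ is a maximum of finitely many affine functions.

**Theorem 1** ([1, Theorem 4]; see also [3]). *If the samples and the test sample are i.i.d. and (1) is fully supported, then $\mathbb EV\le d/(m+1)$.*

We work with the following version of stable compression [8], [17].

**Definition 1.** A set $B$ of indices is a *compression set* of $S$ if

1. $x(S_I)=x(S)$ for all $I\supseteq B$, and
2. no sample with index outside $B$ violates $x(S)$.

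Every superset of a compression set is again one.

**Assumption 1.** For some integer $1\le h\le m$, almost surely, the lists under consideration and all their sublists have compression sets of size at most $h$.

We let $B(S)$ be the first such set in a fixed enumeration. The rules studied in [1] satisfy this assumption.

* **Program (1), with $h=d$.** Take a minimal $B$ with $x(S_B)=x(S)$. Every constraint of $S_B$ is a support constraint, so $|B|\le d$ by [3]. Uniqueness gives property 1. Full support is not needed.
* **The conformal threshold, with $h=r+1$.** Take the $r+1$ largest scores.
* **The cascade of [6], with $h=r+d$.** This rule discards $r$ samples by removing successive support sets. If each stage is determined by its support set, take the union of these sets, including the last. Deleting other samples changes no stage.

## III. From conformal prediction to non-exchangeable scenario programs

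The conformal argument compares the test sample with a random member of an enlarged sample. We allow some samples to be deleted before this comparison. Deletion is inexpensive whenever each individual sample is unlikely to be removed. The idea of comparing sequences after a deletion is due, for scalar scores, to Barber and Pananjady [13].

**Theorem 2.** *Let $(S,\omega)$ have any joint law. Suppose there are a random set $D\subseteq[m]$, a random list $S'=(\omega_i')$, a random set $D'$ of its indices, and a random $j\in D'$ such that:*

* *$\mathbb P\{i\in D\mid S\}\le a$ and $\mathbb P\{i\in D'\mid S'\}\le b$ for every $i$;*
* *the laws of $(S_{-D},\omega)$ and $(S'_{-D'},\omega'_j)$, with lists regarded as multisets, are within total variation distance $\Delta$.*

*If Assumption 1 holds for $S$ and $S'$, then*

$$\mathrm{err}\le h(a+b)+\Delta. \tag{2}$$

*If, in addition, $D$ is independent of $(S,\omega)$ and $ha<1$, then*

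$$\mathrm{err}\le\frac{hb+\Delta}{1-ha}. \tag{3}$$

*Proof.* Let $E$ be the event that $\omega$ violates $x(S)$. If $D$ misses $B(S)$, then $x(S_{-D})=x(S)$. If $D'$ misses $B(S')$, then $x(S'_{-D'})=x(S')$, and $\omega'_j$ does not violate this decision. Hence

$$
\begin{aligned}
\mathbb P\{E,\ D\cap B(S)=\emptyset\}
&\le \mathbb P\{g(x(S_{-D}),\omega)>0\}\\
&\le \mathbb P\{g(x(S'_{-D'}),\omega'_j)>0\}+\Delta\\
&\le \mathbb P\{D'\cap B(S')\ne\emptyset\}+\Delta\le hb+\Delta .
\end{aligned}
$$

A union bound conditional on $S$ gives $\mathbb P\{D\cap B(S)\neq\emptyset\}\le ha$, which proves (2). Under independence we condition on $(S,\omega)$ instead, and obtain $\mathbb P\{E,\ D\cap B(S)\ne\emptyset\}\le ha\,\mathbb P(E)$. This proves (3). ∎

For exchangeable data, take $D=\emptyset$, $S'=(S,\omega)$ and $D'=\{j\}$ with $j$ uniform. Then $a=\Delta=0$ and $\mathrm{err}\le h/(m+1)$. Theorem 2 thus contains the bounds of Theorems 3–5 in [1].

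We now consider three models without exchangeability.

**(I) Independent samples.** The $\omega_i\sim P_i$ are independent, with arbitrary laws. The test sample is independent of them and has law $P=\frac1m\sum_iP_i$. This includes proportionally stratified sampling.

**(L) Latin hypercube samples** [18]. Here $\Omega=(0,1]^q$, and coordinate $l$ of $\omega_i$ is $(\pi_l(i)-U_{il})/m$. The $\pi_l$ are uniform permutations of $[m]$, the $U_{il}$ are uniform on $[0,1)$, and all are independent. The test sample is uniform and independent of $S$. A *slab* is obtained by restricting one coordinate to an interval $((k-1)/m,k/m]$, and a *cell* by restricting all coordinates in this way. Each slab contains exactly one sample.

**(T) Time series.** The process $(\omega_i)_{i\in\mathbb Z}$ is stationary and the test sample is $\omega_{m+1}$. We let $\beta_\tau$ be the total variation distance between the joint law of $(\omega_i)_{i\le0}$ and $(\omega_i)_{i>\tau}$ and the product of their laws. The process is *$\tau$-dependent* if $\beta_\tau=0$.

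**Theorem 3.** *Suppose Assumption 1 holds, in model (T) for $(\omega_1,\dots,\omega_{m+1})$. Then*

$$
\begin{aligned}
&\text{(I)}&&\mathrm{err}\le1-\Big(1-\frac hm\Big)^2\le\frac{2h}m;\\
&\text{(L)}&&\mathrm{err}\le\frac{qh}m+\frac h{m-q+1}&&\text{if }q\le m;\\
&\text{(T)}&&\mathrm{err}\le\frac{(\tau+1)h+2(m+1-\tau)\beta_\tau}{m+1-(h+1)\tau}&&\text{if }(h+1)\tau\le m .
\end{aligned}
$$

*Proof.* **(I)** Generate the test sample by drawing $k$ uniformly from $[m]$ and then $\omega\sim P_k$. With $D=D'=\{k\}$, $S'=S$ and $j=k$, inequality (2) gives $2h/m$.

For the sharper bound, let $V_k$ be the $P_k$-probability of violating $x(S)$, and put

$$G_k=\{z:\ x(S_{-\{k\}},z)=x(S_{-\{k\}}),\ \ g(x(S_{-\{k\}}),z)\le0\}.$$

If $k\notin B(S)$, then $\omega_k\in G_k$. If $\omega_k\in G_k$, then $1-V_k\ge P_k(G_k)$. Since $\omega_k$ is independent of $G_k$,

$$1-\mathbb EV_k\ge\mathbb E\big[P_k(G_k)^2\big]\ge\mathbb P\{k\notin B(S)\}^2 .$$

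The probabilities $\mathbb P\{k\notin B(S)\}$ have average at least $1-h/m$. Averaging over $k$ and applying Jensen's inequality gives the claim.

**(L)** Let $k_l$ be the index of the sample that shares the slab of $\omega$ in coordinate $l$. Given $S$, the indices $k_1,\dots,k_q$ are i.i.d. uniform, so they are independent of $S$. Take $D=\{k_1,\dots,k_q\}$, for which $a=q/m$ is admissible.

Condition on these indices and on $S_{-D}$. In each coordinate, the slab of $\omega$ is uniform among the $|D|$ slabs not occupied by $S_{-D}$. These choices are independent, and $\omega$ is uniform within its cell. This is exactly the conditional law of one further point of the design.

Let $S'$ be the first $m-|D|+1$ points of an independent copy of $S$, and let $D'=\{j\}$ with $j$ uniform among its indices. The design points are exchangeable among themselves, so $\Delta=0$. Apply (2) with $b=1/(m-q+1)$.

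**(T)** We use the block switch of [13]. Put $n=m+1-\tau$. Draw $k$ uniformly from $\{0,\dots,n-1\}$, independently of the process, and set

$$j=n-k,\qquad D=\{k+1,\dots,k+\tau\},\qquad D'=\{j,\dots,j+\tau\},$$

with $S'=(\omega_1,\dots,\omega_{m+1})$.

Given $k$, each of the two pairs in Theorem 2 is formed from a block of length $k$ and a block of length $j$, separated by $\tau$ omitted samples. In both pairs the distinguished sample ends the block of length $j$. By stationarity, both laws are within $\beta_\tau$ of the law obtained from independent blocks. Apply (3) with $a=\tau/n$, $b=(\tau+1)/n$ and $\Delta=2\beta_\tau$. ∎

## IV. From expected violation to calibration conditional bounds

Both arguments in this section average over sublists and retain those that contain a compression set. This is the subsampling device of Clarkson and Shor [19]; see also [17].

### A. Towards independent samples with discarding

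**Theorem 4.** *Consider model (I) and Assumption 1. Let $\mathcal R$ be any measurably chosen set of at most $r$ indices, and let $V$ be the violation probability of $\hat x=x(S_{-\mathcal R})$. For $p,s>0$ with $p+s<1$,*

$$\mathbb E\,e^{(1-p-s)(mV-h)}\le p^{-h}s^{-r}. \tag{4}$$

*Consequently, for $\lambda>h+r$,*

$$\mathbb P\{mV\ge h+\lambda\}\le\Big(\frac{e\lambda}h\Big)^h\Big(\frac{e\lambda}r\Big)^re^{-\lambda}. \tag{5}$$

*If $r=0$, the factors with exponent $\pm r$ are omitted and $s=0$ is allowed.*

*Proof.* Let $V_k(x)$ be the $P_k$-probability of violating $x$, and put $\theta=s/(1-p)\in(0,1)$. For a fixed $T\subseteq[m]$, define

$$Y_T=\prod_{k\notin T}\frac{\theta^{\mathbf 1\{g(x(S_T),\omega_k)>0\}}}{1-(1-\theta)V_k(x(S_T))}.$$

Conditioning on $S_T$ gives $\mathbb EY_T=1$. Therefore

$$\mathbb E\sum_Tp^{|T|}(1-p)^{m-|T|}Y_T=1 .$$

Let $B$ be a compression set of $S_{-\mathcal R}$ with $|B|\le h$. Keep only the terms with $B\subseteq T\subseteq[m]\setminus\mathcal R$. For these, $x(S_T)=\hat x$, and every violating index outside $T$ belongs to $\mathcal R$. With $w_k=(1-(1-\theta)V_k(\hat x))^{-1}\ge1$, we obtain

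$$1\ge\mathbb E\Big[p^{|B|}s^{|\mathcal R|}\prod_{k\in\mathcal R}w_k\prod_{k\notin B\cup\mathcal R}\big(p+(1-p)w_k\big)\Big].$$

Both $w_k$ and $p+(1-p)w_k$ are at least $w_k^{1-p}$, the latter by the weighted AM–GM inequality. Moreover,

$$w_k^{1-p}\ge e^{(1-p-s)V_k(\hat x)},\qquad \sum_{k\notin B}V_k(\hat x)\ge mV-h.$$

This proves (4). For $r=0$, let $s\downarrow0$. Markov's inequality with $p=h/\lambda$ and $s=r/\lambda$ gives (5). ∎

**Remark 1.** For $r=0$, we have $V\le\epsilon$ with confidence $1-\delta$ as soon as

$$m\ge\frac1\epsilon\Big(2h+\sqrt{2h\ln(1/\delta)}+\ln(1/\delta)\Big).$$

To see this, put $y=\sqrt{2\ln(1/\delta)/h}$ and $\lambda=h(1+y+y^2/2)$ in (5), and use $\lambda/h\le e^y$.

For fixed $h$ and $\delta$, (5) also gives $V\le(1+o(1))r/m$ with confidence $1-\delta$ as $r\to\infty$. The factor two therefore does not affect the leading contribution of the discarded samples.

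### B. Towards Latin hypercube samples

We use the permanent inequality of Bristiel and Caputo [20, Corollary 1.14]. For $n\ge2$, put

$$\gamma_n=\frac{\ln n!}{\ln n},\qquad p_n=\frac n{\gamma_n}\ge1 .$$

Their result states that, for a uniform permutation $\pi$ of $[n]$ and nonnegative functions $f_i$,

$$\mathbb E\prod_{i=1}^nf_i(\pi(i))\le\prod_{i=1}^n\Big(\frac1n\sum_{k=1}^nf_i(k)^{p_n}\Big)^{1/p_n}. \tag{6}$$

Note that $\gamma_n\ge n/2$ and $\gamma_n/n\to1$. The usual tensorization of (6) gives the following estimate.

**Proposition 1.** *A Latin hypercube sample of $n\ge2$ points, in any dimension $q$, misses a fixed set of volume $v$ with probability at most $e^{-\gamma_nv}$.*

*Proof.* Let $f:[n]^q\to[0,1]$ give the fraction of each cell outside the set. The probability equals $\mathbb E\prod_if(\pi_1(i),\dots,\pi_q(i))$. Applying (6) successively to the $q$ independent permutations bounds it by $(n^{-q}\sum f^{p_n})^{\gamma_n}$. Since $f^{p_n}\le f$, this is at most $(1-v)^{\gamma_n}$. ∎

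The violation set is not fixed. It may concentrate on the slabs of the samples that determine the decision, where no other sample can detect it. The next theorem shows that these slabs account for the whole leading-order loss.

**Theorem 5.** *Consider model (L) and Assumption 1. Let $t$ be an integer with $h\le t\le m-\max(q,2)$, and put*

$$n=m-t,\qquad N=m-h,\qquad\rho=\prod_{i=0}^{q-1}\frac{1-i/n}{1-i/N}.$$

*Then*

$$\mathbb E\exp\Big(\rho\gamma_n\Big(V-\frac{qh}m\Big)\Big)\le\binom mh\Big/\binom th. \tag{7}$$

*In particular, if $m\ge8qh$, then with probability at least $1-\delta$,*

$$V\le\frac{qh+4h\ln(4eq)+4\ln(1/\delta)}m. \tag{8}$$

*Proof.* For $I\subseteq[m]$, let $G_I$ be the set of points that share no slab with $S_I$. Let $W_I$ be the fraction of $G_I$ that violates $x(S_I)$.

*Step 1: subsampling.* Fix $T$ with $|T|=t$. Given $S_T$, the other $n$ samples form a Latin hypercube sample of $G_T$, after the free intervals in each coordinate are joined and rescaled. Proposition 1 gives

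$$\mathbb E\big[\mathbf 1\{\text{no sample outside $T$ violates }x(S_T)\}\,e^{\gamma_nW_T}\big]\le1 .$$

Enlarge $B(S)$ to a compression set $B$ of size exactly $h$. The indicator equals one for every $T\supseteq B$, and these sets form a fraction $\binom th/\binom mh$ of all $t$-sets. Let $\overline W$ be the average of $W_T$ over them. Averaging over all $T$ and applying Jensen's inequality yields

$$\mathbb E\,e^{\gamma_n\overline W}\le\binom mh\Big/\binom th. \tag{9}$$

*Step 2: comparison with $V$.* Label the cells by tuples $(k_1,\dots,k_q)\in[m]^q$, where $\omega_{k_l}$ occupies the slab of the cell in coordinate $l$. Let $v(k_1,\dots,k_q)$ be the fraction of that cell that violates $x(S)$. For $I\supseteq B$, the quantity $W_I$ is the average of $v$ over $([m]\setminus I)^q$.

Consider a tuple with $\ell\le q$ distinct entries, all outside $B$. It avoids a uniformly chosen $t$-set $T\supseteq B$ with probability

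$$\prod_{i=0}^{\ell-1}\frac{n-i}{N-i}\ \ge\ \prod_{i=0}^{q-1}\frac{n-i}{N-i}=\rho\Big(\frac nN\Big)^q .$$

Summing over tuples gives $\overline W\ge\rho W_B$. The complement of $G_B$ has volume at most $qh/m$, so $W_B\ge V-qh/m$. Together with (9), this proves (7).

*Step 3: constants.* Let $m\ge8qh$ and $t=\lceil m/(4q)\rceil$. Then $h\le t\le3m/(8q)$ and $n\ge5m/8\ge5q$. Also $N-i\ge7m/8$ for $i<q$. Hence

$$1-\rho\le\sum_{i=0}^{q-1}\frac{i(N-n)}{n(N-i)}\le\frac{12q}{35m}<\frac1{20},$$

and $\rho\gamma_n\ge m/4$. The right side of (7) is at most $(em/t)^h\le(4eq)^h$. Markov's inequality gives (8). ∎

## V. From scenario programs back to exchangeability

Our examples select extreme samples one after another, using scores that depend on the earlier selections. This is Tukey's construction of statistically equivalent blocks [21]. We first show that $d$ such selections can be made by a linear program with $d$ variables. A linear representation of general LP-type rules is given in [10]; here we need to control the dimension.

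Let $Z$ be finite and $L\ge1$ an integer. For $j\in[d]$, let scores $s_j(z;y)\in\{0,\dots,L\}$ be given for all $z\in Z$ and $y\in\{0,\dots,L\}^{j-1}$. For a list $S$ in $Z$, define recursively

$$y_j(S)=\max_{z\in S}s_j(z;y_{<j}(S)),$$

where an empty maximum is zero.

**Proposition 2.** *There is a linear scenario program in $\mathbb R^d$ with a unique solution for every list $S$. This solution depends only on $y(S)$, and $z$ violates it if and only if $s_j(z;y_{<j}(S))>y_j(S)$ for some $j$.*

*Proof.* Encode an integer vector $y$ of any length by

$$\psi_j(y)=L\|\psi_{<j}(y)\|^2+y_j .$$

The map $\psi$ is injective and integer-valued. Adjoin to $Z$ a symbol $z_0$ whose scores are all zero, and define

$$f_j(x;z)=\max_{y\in\{0,\dots,L\}^{j-1}}\Big\{2L\langle\psi(y),x_{<j}\rangle-L\|\psi(y)\|^2+s_j(z;y)\Big\}.$$

When $x_{<j}=\psi(y')$, the term indexed by $y$ equals

$$L\|\psi(y')\|^2-L\|\psi(y)-\psi(y')\|^2+s_j(z;y).$$

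For $y\ne y'$ this is at most $L\|\psi(y')\|^2$. Therefore

$$f_j(x;z)=L\|\psi(y')\|^2+s_j(z;y')\quad\text{whenever }x_{<j}=\psi(y'). \tag{10}$$

Set $g(x,z)=\max_j(f_j(x;z)-x_j)$. Let $\mathcal X$ be the intersection of $\{x:g(x,z_0)\le0\}$ with a box containing $\psi(\{0,\dots,L\}^d)$.

By (10), the point $\psi(y(S))$ is feasible. Any feasible point that agrees with it before coordinate $j$ is at least as large in coordinate $j$. It is thus the lexicographically smallest vertex of the feasible polytope.

Only finitely many polytopes occur, each with finitely many vertices. For sufficiently small $\eta>0$, this vertex is therefore the unique minimizer of the cost $c=(1,\eta,\dots,\eta^{d-1})$ for every $S$. The description of the violations follows from (10). ∎

### A. Towards matching lower bounds

In model (L), let $U_{(k)}\sim\mathrm{Beta}(k,m+1-k)$ be the $k$-th smallest of $U_{11},\dots,U_{m1}$. For $q=1$, sorting the samples by slab gives an instance of model (I). Parts 1 and 2 below therefore cover both models.

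**Theorem 6.** *Fix $\eta>0$ and $1\le d,h\le m$.*

1. *In model (L), some linear program in $\mathbb R^d$ satisfies, almost surely,*
$$V\ge1-\Big(1-\frac{d-1}m\Big)^q(1-U_{(d)})-\eta .$$
2. *In model (L), some linear program in $\mathbb R^{h+1}$ satisfies Assumption 1 with parameter $h$ and, almost surely,*
$$V\ge1-\Big(1-\frac hm\Big)^q(1-U_{(h)})-\eta .$$
3. *For every $\tau\ge0$, some stationary $\tau$-dependent process and some linear program in $\mathbb R^d$ satisfy*
$$\mathrm{err}\ge1-\Big(\frac m{m+\tau+1}\Big)^d-\eta .$$

*Proof.* **1.** For $\omega\in(0,1]^q$ with first coordinate $\omega^{(1)}$, put $u(\omega)=\lceil m\omega^{(1)}\rceil-m\omega^{(1)}$, so that $u(\omega_i)=U_{i1}$. Fix an integer $K\ge2/\eta$. Split each cell into $K$ pieces according to the value of $\lfloor Ku\rfloor$. Number all pieces $1,\dots,L-1$ so that smaller values of $\lfloor Ku\rfloor$ receive larger numbers.

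Apply Proposition 2 to these pieces with the following scores.

* If $z\in\{y_1,\dots,y_{j-1}\}$, then $s_j(z;y)=0$.
* Otherwise, if $j=d$ and $z$ shares a slab with one of the nonzero $y_1,\dots,y_{d-1}$, then $s_d(z;y)=L$.
* In all other cases, $s_j(z;y)=z$.

No two design points share a slab. On the design, $y_j$ is therefore the $j$-th largest observed number.

The points sharing a slab with one of $y_1,\dots,y_{d-1}$ have volume $1-(1-(d-1)/m)^q$. They all violate the solution, except for these $d-1$ pieces themselves, whose total volume is at most $1/K$. In every remaining cell, the points with $\lfloor Ku\rfloor<\lfloor KU_{(d)}\rfloor$ have number greater than $y_d$ and also violate it. They form a fraction at least $U_{(d)}-1/K$ of the cell. Adding the two contributions proves the claim.

**2.** Use the same construction with $d=h+1$, but in the third case set $s_d(z;y)=0$ for the last stage. On every sublist of the design we then have $y_d=0$, and the $h$ samples with the largest numbers form a compression set. If the sublist is shorter, take all of it. The preceding volume computation applies with stage $h$ and $U_{(h)}$ in the second contribution.

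**3.** Let $(\xi_i)$ be i.i.d. uniform on $[0,1]^d$. The process $\omega_i=(\xi_i,\dots,\xi_{i-\tau})$ is stationary and $\tau$-dependent. For small $\sigma>0$, minimize $\sum_lx_l$ over $[0,2]^d$, where $\omega_i$ imposes

$$x_l\ge\xi_{i-k,l}+k\sigma\qquad(0\le k\le\tau,\ l\in[d]).$$

Suppose that in some coordinate the largest of $\xi_{1-\tau},\dots,\xi_{m+1}$ has index $m+1-k$ with $k\le\tau$, and exceeds the others by more than $\tau\sigma$. The test sample uses this value with offset $k\sigma$. Earlier samples use it only with smaller offsets, so a violation occurs. As $\sigma\downarrow0$, the probability of this event tends to $1-(m/(m+\tau+1))^d$. ∎

**Corollary 1.** *Fix $h,q,\tau$, and take suprema over all rules and laws satisfying Assumption 1. As $m\to\infty$,*

$$m\sup\mathrm{err}\longrightarrow
\begin{cases}
2h&\text{in model (I)},\\
(q+1)h&\text{in model (L)},\\
(\tau+1)h&\text{in model (T) with }\beta_\tau=0 .
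\end{cases}$$

*In model (L), and in model (I) with $q$ replaced by $1$,*

$$\sup\mathbb E\,e^{\theta mV}\longrightarrow e^{\theta qh}(1-\theta)^{-h}\qquad(0<\theta<1). \tag{11}$$

*All limits are unchanged if only linear programs are allowed.*

*Proof.* The first assertion follows from Theorem 3 and parts 2 and 3 of Theorem 6, with $\eta=m^{-2}$ and $d=h$.

In model (I), the upper bound in (11) is (4) with $r=s=0$. In model (L), choose $\theta'\in(\theta,1)$ and $t=\lceil(1-\theta')m\rceil$. Then $\rho\gamma_n/m\to\theta'$, and the right side of (7) tends to $(1-\theta')^{-h}$. Since that side is at least one, Jensen's inequality lets us lower the exponent $\rho\gamma_n$ to $\theta m$ for large $m$. Now let $\theta'\downarrow\theta$.

For the lower bound, $m$ times the right side of Theorem 6, part 2, converges in law to $qh+\mathrm{Gamma}(h,1)$. Fatou's lemma completes the proof. ∎

**Remark 2.** For $d\ge2$ and $\epsilon,\delta\le1/2$, the worst-case number of Latin hypercube samples that (1) needs for $\mathbb P\{V>\epsilon\}\le\delta$ is

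$$\Theta\Big(\frac{qd+\ln(1/\delta)}\epsilon\Big),$$

with absolute constants. Sufficiency follows from (8). For necessity, part 2 of Theorem 6 with $h=m$ excludes $m<d$. Part 1, with $\eta\downarrow0$, forces $(1-(d-1)/m)^q\ge1-\epsilon$ and $(1-\epsilon)^m\le\delta$. In contrast, the i.i.d. sample size [4] does not depend on $q$.

### B. Towards a converse

These losses are not peculiar to the designs above.

**Theorem 7.** *Let $\omega\sim P$ be independent of $S$, and suppose the $m+1$ samples are almost surely distinct. Fix $d\le m$. If $\mathbb EV\le d/(m+1)$ for every linear scenario program in $\mathbb R^d$, then $d$ samples drawn from $S$ uniformly without replacement are i.i.d. with law $P$.*

*In particular, the bound holds for all $d\le m$ if and only if $S$, put in uniformly random order, is an i.i.d. sample from $P$.*

*Proof.* Put $S$ in random order, so that it is exchangeable. Fix a finite measurable partition of $\Omega$ and a function $\phi:\Omega^d\to[-1,1]$ that is constant on products of its parts. Let $Z$ be a finite refinement of the partition, and let $|t|<1$.

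For each $j\le d$ and each sequence $z_1,\dots,z_{j-1}$ of distinct parts of $Z$, give every remaining part $z$ an independent exponential clock. Its rate is $1$ if $j<d$, and $1+t\phi(z_1,\dots,z_{d-1},z)$ if $j=d$. At stage $j$, select among the occupied parts not yet selected the one with the earliest clock.

For fixed clocks, this procedure is covered by Proposition 2. Give the selected parts score zero, and give the others distinct positive scores, with earlier clocks scoring higher. Positive values of $y_{<j}$ then identify the earlier selections; for values that encode no history, set the scores to zero. If the $m+1$ samples occupy distinct parts, then $\omega$ violates $x(S)$ exactly when it is selected by the procedure run on $(S,\omega)$.

The assumed bound holds for each choice of clocks, and hence on average. Since $\Omega$ is standard Borel, we may refine $Z$ so that the probability of distinct parts tends to one. The first $d-1$ selections are uniform, and the last is proportional to the rates. Write

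$$n=m+2-d,\quad\phi_0=\phi(\omega_1,\dots,\omega_{d-1},\omega),\quad\phi_i=\phi(\omega_1,\dots,\omega_{d-1},\omega_i).$$

In the limit, exchangeability of $S$ gives

$$F(t):=\frac{d-1}{m+1}+\frac n{m+1}\,\mathbb E\frac{1+t\phi_0}{n+t\big(\phi_0+\sum_{i=d}^m\phi_i\big)}\le\frac d{m+1}=F(0).$$

Thus $F$ has an interior maximum at zero, and

$$0=F'(0)=\frac{n-1}{n(m+1)}\,\mathbb E[\phi_0-\phi_d].$$

Since $n\ge2$ and $\phi$ can be the indicator of any measurable rectangle, $\omega_d$ has law $P$ and is independent of $(\omega_1,\dots,\omega_{d-1})$. By exchangeability, $\omega_1,\dots,\omega_d$ are i.i.d. The last assertion follows by taking $d=m$ in one direction, and from Theorem 2 in the other. ∎

## VI. Concluding remarks and future work

The conformal bound on the expected violation extends beyond exchangeable data, at a price determined by how many samples must be deleted to make room for the test sample. In terms of the compression size, we found the exact leading constant for three sampling models and the exact limiting exponential moments for two of them.

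Three questions remain open here. In terms of the number of variables, our constant in model (L) lies between $(q+1)d-q$ and $(q+1)d$, and in model (I) between $2d-1$ and $2d$. We have not determined exact finite-sample tails of the kind known for i.i.d. data [4], [10]. Finally, the lower bound in model (T) does not address the term involving $\beta_\tau$.

## References

[1] N. O'Sullivan, L. Romao and K. Margellos, "Bridging conformal prediction and scenario optimization," arXiv preprint, March 2025.

[2] V. Vovk, A. Gammerman and G. Shafer, *Algorithmic Learning in a Random World*. Springer, 2005.

[3] G. Calafiore and M. C. Campi, "Uncertain convex programs: randomized solutions and confidence levels," *Math. Program.*, vol. 102, 2005.

[4] M. C. Campi and S. Garatti, "The exact feasibility of randomized solutions of uncertain convex programs," *SIAM J. Optim.*, vol. 19, 2008.

[5] M. C. Campi and S. Garatti, "A sampling-and-discarding approach to chance-constrained optimization: feasibility and optimality," *J. Optim. Theory Appl.*, vol. 148, 2011.

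[6] L. Romao, A. Papachristodoulou and K. Margellos, "On the exact feasibility of convex scenario programs with discarded constraints," *IEEE Trans. Autom. Control*, vol. 68, 2023.

[7] B. Gärtner and E. Welzl, "A simple sampling lemma: analysis and applications in geometric optimization," *Discrete Comput. Geom.*, vol. 25, 2001.

[8] G. C. Calafiore, "Bridging conformal prediction and scenario optimization: discarded constraints and modular risk allocation," arXiv:2603.19396.

[9] G. C. Calafiore, "Exact risk-complexity laws for projective boundaries in scenario optimization and distribution-free certification," arXiv:2609.01355.

[10] G. C. Calafiore, "Foundations and limits of risk guarantees for scenario decisions," arXiv:2612.34351.

[11] R. F. Barber, E. J. Candès, A. Ramdas and R. J. Tibshirani, "Conformal prediction beyond exchangeability," *Ann. Statist.*, vol. 51, 2023.

[12] A. Bhattacharyya and R. F. Barber, "Group-weighted conformal prediction," arXiv preprint, 2024.

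[13] R. F. Barber and A. Pananjady, "Predictive inference for time series: why is split conformal effective despite temporal dependence?," arXiv preprint, 2025.

[14] H. Jiang, R. F. Barber, A. Pananjady and Y. Xie, "Leave a window out: modifying the jackknife for predictive inference in time series," arXiv:2605.30292.

[15] S. Yan, F. Parise and E. Bitar, "Data-driven approximations of chance constrained programs in nonstationary environments," *IEEE Control Syst. Lett.*, vol. 6, 2022.

[16] A. B. Owen, "Monte Carlo variance of scrambled net quadrature," *SIAM J. Numer. Anal.*, vol. 34, 1997.

[17] O. Bousquet, S. Hanneke, S. Moran and N. Zhivotovskiy, "Proper learning, Helly number, and an optimal SVM bound," *Proc. COLT*, 2020.

[18] M. D. McKay, R. J. Beckman and W. J. Conover, "A comparison of three methods for selecting values of input variables in the analysis of output from a computer code," *Technometrics*, vol. 21, 1979.

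[19] K. L. Clarkson and P. W. Shor, "Applications of random sampling in computational geometry, II," *Discrete Comput. Geom.*, vol. 4, 1989.

[20] A. Bristiel and P. Caputo, "Entropy inequalities for random walks and permutations," arXiv:2109.06009.

[21] J. W. Tukey, "Non-parametric estimation II. Statistically equivalent blocks and tolerance regions: the continuous case," *Ann. Math. Statist.*, vol. 18, 1947.
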